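# A Normal Form and Topological Obstructions for Time-Varying ISS-Lyapunov Functions of Impulsive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For time-invariant ordinary differential equations in dimension $n\ne4,5$, a theorem of Grüne, Sontag and Wirth makes asymptotic stability and input-to-state stability (ISS) exponential by a change of coordinates. We show that both statements fail for impulsive systems, even if the coordinates may vary in time subject only to uniform $\mathcal K_\infty$-bounds. Without inputs, a system on a Banach space can be transformed into $\dot y=-y$ if and only if it is uniformly globally asymptotically stable and its transition maps are homeomorphisms with a uniform backward bound. For a periodic linear reset $J$ in $\mathbb R^n$, this stability can be made exponential for all smooth, periodic, complete flows if and only if $\operatorname{rank}J\in\{0,1,n\}$. We give a smooth planar impulsive system, and a smooth periodic differential equation in $\mathbb R^3$, all of whose Lyapunov functions have sublevel sets with arbitrarily many holes. Finally, in every dimension $n\ge3$ there is an ISS system with flow $\dot x=-x$ and diffeomorphic jumps that is not exponentially ISS in any such coordinates.

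## 1. Introduction

The state of an impulsive system follows a differential equation, the *flow*, and is reset at prescribed times by a map, the *jump*. Its robustness to disturbances is commonly expressed by input-to-state stability (ISS), a notion due to Sontag (1989). The classical certificate for ISS is a time-independent *candidate ISS-Lyapunov function* together with a dwell-time condition; see Hespanha et al. (2008) and Dashkovskiy and Mironchenko (2013).

Candidate functions give no conclusion when flow and jumps are both unstable. Bachmann and Ahmed (2022) therefore work with *time-varying* ISS-Lyapunov functions, for which they state a converse theorem. They construct such functions from candidates by a time-dependent rescaling of the values. Further converse theorems are due to Ahmed et al. (2024), Briat et al. (2026), and Bachmann and Mironchenko (2026). These existence results leave a structural question open. Can a time-varying Lyapunov function always be obtained from a simple candidate, or does one sometimes need functions of an entirely different shape?

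For time-invariant differential equations, the simplest candidate suffices. Sublevel sets of Lyapunov functions are contractible (cf. Wilson, 1967). Grüne et al. (1999) proved for $n\ne4,5$ that asymptotic stability and ISS become exponential in suitable coordinates, with the norm as a Lyapunov function. Jongeneel (2024) and Kvalheim and Sontag (2025) have refined this picture. The linearization theorems of Palmer (1973) and Fenner and Pinto (1999) admit time dependence and impulses, respectively, but concern small perturbations of linear systems with a dichotomy.

In this paper, we ask whether the theorem of Grüne et al. extends to impulsive systems when the coordinates may move with time. We obtain the following answers.

- Without inputs, it extends to reversible systems on any Banach space. The impulses can even be removed, so simultaneous instability of flow and jumps is then an effect of the coordinates (Theorem 1).
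- It fails for smooth non-invertible jumps in the plane (Theorem 2). For periodic linear resets and smooth, periodic, complete flows, it holds exactly when the reset has rank $0$, $1$ or $n$ (Theorem 3).
- Without backward completeness, it fails even for periodic differential equations with no impulses (Theorem 4).
- Its ISS part fails in every dimension $n\ge3$, even for a linear flow and diffeomorphic jumps (Theorem 5). There is no such example in the plane among systems that have an ISS-Lyapunov function (Proposition 1).

A polynomial map shows the mechanism. Let
$$c_0(s)=(s-s^2,\;s^2-s^3),\qquad a_0(x)=432\,(x_1x_2-x_2^2-x_1^3).$$
Since $a_0\circ c_0=0$, every orbit of $c_0\circ a_0$ vanishes after two steps. The loop $c_0([0,1])$ surrounds $q=(\frac16,\frac1{12})$, and $a_0(q)=1$. So the image of a connected set containing $0$ and $q$ contains the loop, and a simply connected set containing the loop contains $q$ again. Hence simply connected sublevel sets cannot shrink to the origin, although all orbits converge.

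Section 2 fixes the notions. Section 3 contains the normal form, and Section 4 the obstructions and the rank condition. We conclude in Section 5. Three lemmas are proved in the Appendix.

## 2. Preliminaries and Input-to-State Stability

Let $\mathbb N_0=\mathbb N\cup\{0\}$ and $I=[0,\infty)$. Let $0=t_0<t_1<\dots\to\infty$ and $S=\{t_i\}_{i\in\mathbb N}$. Let $X$ and $U$ be Banach spaces, and let $\mathcal B(r)\subset X$ be the open ball of radius $r$ around $0$. On $\mathbb R^n$ we use the Euclidean norm. Inputs $u:I\to U$ are bounded and right-continuous, with left limits $u^-$. A function on $I\times X$ is *piecewise continuous* if its restriction to each $[t_i,t_{i+1})\times X$ extends continuously to $[t_i,t_{i+1}]\times X$. The classes $\mathcal P,\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual ones.

We study the system
$$
\begin{aligned}
\dot x(t)&=Ax(t)+f(t,x(t),u(t)), &&t\in I\setminus S,\\
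x(t)&=g_i(x^-(t),u^-(t)), &&t=t_i\in S,
\end{aligned}\tag{1}
$$
where $A$ generates a $C_0$-semigroup. We assume that a unique mild solution $x(t;s,x,u)$ exists for all $t\ge s$. An initial value at $s\in S$ is the value after the jump. We write $\Phi(t,s)x:=x(t;s,x,0)$.

**Definition 1.** System (1) is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions satisfy
$$\|x(t)\|\le\beta(\|x(s)\|,t-s)+\gamma(\|u\|_\infty),\qquad t\ge s .$$
It is *uniformly globally asymptotically stable (UGAS)* if this holds for $u=0$.

**Definition 2** (Bachmann and Ahmed, 2022). A piecewise continuous $V:I\times X\to[0,\infty)$ is an *ISS-Lyapunov function* if there are $\alpha_1,\alpha_2,\chi\in\mathcal K_\infty$, $\alpha_3\in\mathcal K$ and $\varphi\in\mathcal P$ such that:

1. $\alpha_1(\|x\|)\le V(t,x)\le\alpha_2(\|x\|)$.
2. Whenever $V\ge\chi(\|u\|_\infty)$ along a solution, its Dini derivative is at most $-\varphi(V)$ during the flow, and $V$ does not increase at jumps.
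3. If $V<\chi(\|u\|_\infty)$ before a jump, then $V\le\alpha_3(\|u\|_\infty)$ after it.

For systems without input we say *Lyapunov function*.

**Definition 3.** A *gauge* for (1) is a function $v:I\times X\to[0,\infty)$, continuous in $x$, such that
$$\alpha_1(\|x\|)\le v(t,x)\le\alpha_2(\|x\|)\tag{2}$$
and, along all solutions,
$$v(t,x(t))\le Ce^{-\lambda(t-s)}v(s,x(s))+\gamma(\|u\|_\infty),\qquad t\ge s,\tag{3}$$
for some $\alpha_1,\alpha_2,\gamma\in\mathcal K_\infty$, $C\ge1$ and $\lambda>0$.

**Definition 4.** *Moving coordinates* are homeomorphisms $T(t,\cdot)$ of $X$, $t\in I$, such that $v=\|T\|$ satisfies (2). System (1) is *exponentially ISS* in these coordinates if $\|T\|$ is a gauge. It is *exponentially stable* in them if $\|T\|$ satisfies (3) for $u=0$.

**Remark 1.** The bounds (2) make ISS independent of the coordinates, and they exclude trivial choices such as $T(t,x)=e^{-t}x$. We require no regularity in $t$ and allow any overshoot $C$, which strengthens the negative results.

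A *sublevel set* of $v$ is a set $\{x: v(t,x)<r\}$. We say that it *has $m$ holes* if its first homology group maps onto $\mathbb Z^m$.

**Remark 2.** By Lemma 1 in the Appendix, every ISS-Lyapunov function has the same sublevel sets as some gauge. The sublevel sets of $\|T\|$ are homeomorphic to balls and have no holes. Neither do those of a candidate function $V_{\rm cand}$ that decreases strictly along a time-invariant flow, because the flow contracts them to $0$.

Suppose that every gauge of a system has a sublevel set with a hole. Then the system is not exponentially ISS in any moving coordinates. It also has no ISS-Lyapunov function
$$V(t,x)=\Theta\big(t,V_{\rm cand}(T(t,x))\big),\qquad \Theta(t,\cdot)\in\mathcal K_\infty,$$
with such a $V_{\rm cand}$. The stable-flow construction of Bachmann and Ahmed (2022, Thm. 4) has this form with $T(t,x)=x$.

## 3. Necessary and sufficient condition for a normal form

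We begin with the zero-input dynamics and the following reversibility property.

**Assumption 1.** Every $\Phi(t,s)$ is a homeomorphism of $X$. There is $\sigma\in\mathcal K_\infty$ with $\|\Phi(t,s)x\|\ge\sigma(\|x\|)$ for all $x$ and $0\le t-s\le1$.

Let $0$ be an equilibrium. By compactness, Assumption 1 holds for smooth periodic systems on $\mathbb R^n$ whose flow is complete in both time directions and whose jumps are homeomorphisms. By Gronwall's inequality, it also holds if $A$ generates a group, $f(\cdot,\cdot,0)$ is continuous and uniformly globally Lipschitz in $x$, the $g_i(\cdot,0)$ are uniformly bi-Lipschitz bijections, and $\inf_i(t_{i+1}-t_i)>0$.

**Theorem 1.** *The following statements are equivalent.*

1. *System (1) is UGAS and satisfies Assumption 1.*
2. *There are moving coordinates such that*
$$T(t,\Phi(t,s)x)=e^{-(t-s)}T(s,x),\qquad t\ge s,\ x\in X.\tag{4}$$

*If, in addition, $(t,x)\mapsto\Phi(t,0)^{-1}x$ is piecewise continuous, then $T$ can be chosen piecewise continuous. In that case $\|T\|$ is a Lyapunov function for the zero-input system.*

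**Proof.** Given (4), we have $\Phi(t,s)=T(t,\cdot)^{-1}\circ e^{-(t-s)}T(s,\cdot)$. Statement 1 follows from (2).

For the converse, choose $\tau>0$ with $\beta(2,\tau)<1$.

*Step 1: Construction.* The maps $G_k=\Phi(k\tau,0)^{-1}$ and the radii $r_k=e^{k\tau}$ satisfy the hypotheses of Lemma 2 in the Appendix. With the homeomorphism $E$ from that lemma, set
$$T(t,x):=e^{-t}E^{-1}\big(\Phi(t,0)^{-1}x\big).$$
This gives (4) and the continuity claim. It remains to prove (2).

For $\xi\in X$, let $x(t)=\Phi(t,0)\xi$ for $t\ge0$ and $x(t)=e^{-t}\xi$ for $t<0$. Let $y(t)=e^{-t}E^{-1}(\xi)$ for $t\in\mathbb R$. Then
$$\|x(k\tau)\|<1\ \Rightarrow\ \|y(k\tau)\|<1\ \Rightarrow\ \|x((k+1)\tau)\|<1,\qquad k\in\mathbb Z.\tag{5}$$
For $k\ge0$ this is Lemma 2. For $k<0$ it holds because $E$ is the identity on $\mathcal B(1)$.

*Step 2: Uniform bounds.* For $r>0$ and $d\in\mathbb R$, define
$$b(r,d):=\sup\{\|x(t')\| : \xi\in X,\ t\in\mathbb R,\ \|x(t)\|\le r,\ t'\ge t+d\}.$$
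We use UGAS forward in time and finitely many applications of $\sigma^{-1}$ backward in time. They show that $b$ is finite, that $b(r,d)\to0$ as $r\to0$ for every $d$, and that $b(r,d)\to0$ as $d\to\infty$ for every $r$.

Suppose $\|x(t)\|\le r$ and $b(r,d)<1$. Choose $k$ with $t+d\le k\tau<t+d+\tau$. By (5), $\|y(k\tau)\|<1$, so $\|y(t)\|\le e^{d+\tau}$. Such a $d$ exists for every $r$, and it can be taken to tend to $-\infty$ as $r\to0$.

Conversely, if $y(t)\ne0$, choose $k$ with $0<k\tau-t-\ln\|y(t)\|\le\tau$. Then $\|y(k\tau)\|<1$, and (5) yields
$$\|x(t)\|\le b\big(1,-\ln\|y(t)\|-2\tau\big).$$

Thus each of $\|x(t)\|$ and $\|y(t)\|$ is bounded by a nondecreasing function of the other that tends to $0$ at $0$ and does not depend on $t$ or $\xi$. Such functions have $\mathcal K_\infty$-majorants, which proves (2). ∎

**Remark 3.** Suppose $X=\mathbb R^n$ and the $\Phi(t,s)$ are smooth diffeomorphisms. The radial maps in Lemma 2 can then be chosen as smooth diffeomorphisms. Every $T(t,\cdot)$ is then a smooth diffeomorphism, whatever $n$ is. Its derivative need not be bounded uniformly in $t$.

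## 4. Main results

We now turn to systems that are irreversible or have inputs. Throughout, $X=\mathbb R^n$ and, except in Proposition 1, $t_i=i$. All examples are smooth and periodic, so they satisfy the Lipschitz hypothesis of the converse theorem in Bachmann and Ahmed (2022, Thm. 2).

Three of the examples use the plane curve
$$c(s):=s\,(1-\cos2\pi s,\ \sin2\pi s),\qquad s\in\mathbb R .$$
It satisfies $\|c(s)\|\le2|s|$, $c(l)=0$ and $c(l+\frac12)=(2l+1,0)$ for $l\in\mathbb N_0$.

The points $q_l:=(2l,0)$, $l\in\mathbb N$, are not in the closure of the curve. Indeed, $s=\|c(s)\|^2/(2c_1(s))$ whenever $c_1(s)\neq0$. So $c(s_j)\to q_l$ would imply $s_j\to l$ and $q_l=c(l)=0$.

Choose closed discs $Q_l$ of radius at most $\frac12$ around $q_l$ that miss the curve. Their union $Q$ is closed, so
$$\varepsilon(s):=\min\{\tfrac14,\ \tfrac12\operatorname{dist}(c(s),Q)\}$$
is continuous and positive. Let $\eta$ be smooth and nondecreasing, with $0\le\eta(r)\le\max\{r-1,0\}$ and $\eta(r)=r-1$ for $r\ge2$. Fix a smooth $a:\mathbb R^2\to[0,\infty)$ with
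$$a(x)=\eta(x_1/2)\quad(x\notin Q),\qquad a(q_l)=6l .\tag{6}$$

### 4.1 Non-invertible jumps

**Theorem 2.** *The smooth planar system*
$$\dot x=-x,\qquad x(i)=c\big(a(e\,x^-(i))\big)$$
*is UGAS, but it is not exponentially stable in any moving coordinates. For every Lyapunov function $V$ and every $m$, there is a time $t$ at which $V(t,\cdot)$ has a sublevel set with $m$ holes and at least $m$ local maxima.*

**Proof.** The period map is $P=c\circ a$. Lemma 3 in the Appendix applies with $\Lambda=\mathrm{id}$ and $z=a$. Lemma 1 and Remark 2 give the claims. ∎

In particular, $c\circ a$ is a smooth, globally asymptotically stable map of the plane that is not topologically conjugate to a globally exponentially stable one.

We next determine which linear resets can cause this behavior. Let $\mathcal F$ be the class of smooth fields $f(t,x)$ with $f(t,0)=0$ that have an integer period in $t$ and whose solutions exist on all of $\mathbb R$. Consider
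$$\dot x=f(t,x),\qquad x(i)=Jx^-(i).\tag{7}$$

**Theorem 3.** *For $J\in\mathbb R^{n\times n}$, the following statements are equivalent.*

1. *Whenever $f\in\mathcal F$ makes (7) UGAS, the system is exponentially stable in some moving coordinates.*
2. $\operatorname{rank}J\in\{0,1,n\}$.

*In that case, $T$ can be chosen piecewise continuous with $C=\lambda=1$, so that $\|T\|$ is a Lyapunov function.*

**Proof.** For $\operatorname{rank}J=n$, apply Theorem 1.

*Step 1: $\operatorname{rank}J\le1$.* By Sontag (1998, Prop. 7), there are $\rho,\bar\rho\in\mathcal K_\infty$ with $\rho(\beta(r,s))\le\bar\rho(r)e^{-3s}$. The functions
$$v_k(x):=\sup_{j\in\mathbb N_0}e^{2j}\rho(\|\Phi(k+j,k)x\|)$$
are continuous and lie between $\rho(\|x\|)$ and $\bar\rho(\|x\|)$. With $x^+:=\Phi(k+1,k)x$, they satisfy $v_{k+1}(x^+)\le e^{-2}v_k(x)$. Put
$$w_k(x):=(2-e^{-\|x\|})\max_{0\le\theta\le1}v_k(\theta x).$$
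The image of the segment $[0,x]$ under $\Phi(k+1,k)$ is a connected subset of a line, so it contains $[0,x^+]$. Therefore
$$w_{k+1}(x^+)\le2e^{-2}w_k(x)\le e^{-1}w_k(x).$$

Along every ray, $w_k$ increases strictly from $0$ to $\infty$. Hence $T_k(x):=w_k(x)x/\|x\|$, with $T_k(0):=0$, is a proper continuous bijection and thus a homeomorphism. Let $\Psi$ be the flow of $f$, and define
$$T(t,x):=e^{-(t-k)}T_k\big(\Psi(t,k)^{-1}x\big),\qquad t\in[k,k+1).$$
Periodicity and completeness of $f$ give (2). Along solutions, $\|T\|$ decays at rate one and does not increase at jumps.

*Step 2: $2\le r:=\operatorname{rank}J\le n-1$.* Call a map *admissible* if it is the time-one map of a $1$-periodic field in $\mathcal F$ that vanishes near integer times. The following maps are admissible:

- matrices of positive determinant;
- smooth shears $(x',x'')\mapsto(x',x''+h(x'))$ with $h(0)=0$;
- compositions of admissible maps.

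Write $J=L\Pi_rR$ with $\Pi_r=\operatorname{diag}(I_r,0)$ and $\det L,\det R>0$. This is possible because $r<n$. If the flow over one interval is $R^{-1}\phi L^{-1}$, then flow and jump together give $L\Pi_r\phi L^{-1}$. So every product of maps $\Pi_r\phi$ with admissible $\phi$ is, up to conjugation by $L$, the period map of (7) for some $f\in\mathcal F$.

Let $\phi_0$ permute the coordinates $3,\dots,n$ cyclically, changing one of their signs if needed to have determinant one. Then $(\Pi_r\phi_0)^{n-2}=\Pi_2$. We may therefore use $\Pi_2$ in place of $\Pi_r$.

The following maps are admissible. They act on the first three coordinates and fix the others:
$$
\begin{aligned}
\phi_1(x)&=(x_3+a(x_1,x_2),\ x_1,\ x_2),\\
\phi_2(x)&=(x_1,\ -x_3,\ x_2),\\
\phi_3(x)&=\big((x_2,x_3)+c(x_1),\ x_1\big).
\end{aligned}\tag{8}
$$
Direct substitution gives
$$\Pi_2\phi_3\Pi_2\phi_2\Pi_2\phi_1\Pi_2(x)=\big(c(a(x_1,x_2)),0,\dots,0\big).$$
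Let $\Lambda x$ consist of the first two coordinates of $L^{-1}x$, and let $z=a\circ\Lambda$. By Lemma 3, the resulting system is UGAS and every gauge has a sublevel set with a hole. Hence statement 1 fails. ∎

### 4.2 Flows that are not backward complete

The transition maps in Theorem 1 must be surjective as well as injective. The next example has no impulses at all.

**Theorem 4.** *There is a smooth time-periodic differential equation on $\mathbb R^3$ that is UGAS but not exponentially stable in any moving coordinates. Each of its Lyapunov functions has sublevel sets with arbitrarily many holes.*

**Proof.** Choose a smooth function $K\ge2/\varepsilon^2$ on $\mathbb R$. Let $\Sigma$ be the time-one map of the forward complete equation
$$\dot x_1=\dot x_2=0,\qquad\dot x_3=-K(x_1)(x_3+x_3^3).$$
It fixes $x_1$ and $x_2$. Its third component has modulus at most $\min\{\varepsilon(x_1)/2,\ |x_3|/10\}$.

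After reparametrizing time, we concatenate this flow with those of (8). This gives a smooth $1$-periodic equation with period map $P=\Sigma\phi_3\Sigma\phi_2\Sigma\phi_1\Sigma$. Let $\delta_1,\dots,\delta_4$ be the third components after the successive applications of $\Sigma$. Then
$$P(x)=\big(c(z)+(-\delta_2,\delta_3),\ \delta_4\big),\qquad z=z(x):=a(x_1,x_2)+\delta_1 .$$

We have $|\delta_1|,|\delta_4|\le\frac18$ and $|\delta_2|,|\delta_3|\le\varepsilon(z)/2$. This gives conditions (a)–(c) of Lemma 3 with $\Lambda x=(x_1,x_2)$.

Moreover, $|\delta_1|,|\delta_2|,|\delta_3|\le\|x\|/10$ and $|\delta_4|\le|z|/10$. If $a(x_1,x_2)=0$, then $z=\delta_1$, and so $\|P(x)\|\le\|x\|/2$. This is condition (d). Lemma 3 and Remark 2 complete the proof. ∎

### 4.3 Invertible jumps with inputs

Theorem 1 has no counterpart for ISS, even if the zero-input system is already in normal form.

**Theorem 5.** *Let $n\ge3$. There is a smooth $g:\mathbb R^n\times\mathbb R\to\mathbb R^n$, with $g(\cdot,0)=\mathrm{id}$ and every $g(\cdot,u)$ a diffeomorphism, such that*
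$$\dot x=-x,\qquad x(i)=g(x^-(i),u^-(i))$$
*has the following properties.*

1. *It is ISS. In fact, there is $\alpha\in\mathcal K_\infty$ with $\|x(t)\|\le e^{-(t-s)}\alpha(\|x(s)\|)$ for all inputs.*
2. *Every gauge, and hence every ISS-Lyapunov function, has a sublevel set with a hole. In particular, the system is not exponentially ISS in any moving coordinates.*

**Proof.** The jumps will act only on $\hat x:=(x_1,x_2,x_3)$.

*Step 1: Two linked circles.* Let
$$\Gamma:=\{\hat x: x_2=0,\ (x_1-4)^2+x_3^2=1\}.$$
For $N\ge2$, let $p_N\in\Gamma$ be the point with third coordinate $e^{-N}/2$ and first coordinate greater than $4$. Let $\Gamma_N$ be the circle in the plane $\{x_3=\frac12\}$ that has the segment from $(4,0,\frac12)$ to $e^Np_N$ as a diameter.

The circle $\Gamma_N$ crosses the plane $\{x_2=0\}$ only at these two points. The first lies inside $\Gamma$, the second lies outside, and neither lies on $e\Gamma$. So $\Gamma_N$ is disjoint from $\Gamma$ and $e\Gamma$, and its linking number with $\Gamma$ is $\pm1$.

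Let $Z_N$ and $Z_N'$ be closed round tubes around $e\Gamma$ and $\Gamma_N$, respectively. Take their radii at most $\frac1{10}$, and so small that $Z_N'$ misses $Z_N\cup e^{-1}Z_N$. Both tubes lie in the shell $\{2<\|\hat x\|<6e^N\}$. Comparing norms and third coordinates gives
$$e^{-1}Z_N\cap(Z_N\cup Z'_N)=\emptyset,\qquad e^{-2}Z_N\subset\mathcal B(2),\qquad e^{-k}Z'_N\cap Z'_N=\emptyset\quad(k\ge1).\tag{9}$$

Choose $R_N\to\infty$ such that the shells, scaled by $R_N$, are disjoint and ordered by $N$. On each of the tubes $R_NZ_N$ and $R_NZ_N'$, let $g(\cdot,u)$ rotate $\hat x$ about the axis of the core circle by the angle $u\zeta$. Here $\zeta$ is a smooth function of the distance to the core, equal to $1$ near the core and to $0$ near the boundary. Elsewhere, let $g(x,u)=x$. Then $g$ is smooth, and $g(\cdot,-u)$ is the inverse of $g(\cdot,u)$.

*Step 2: Stability.* The jumps preserve each tube. Hence the balls bounded by the inner and outer spheres of the scaled shells are forward invariant for $\hat x$.

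By (9), a solution that meets $R_NZ_N$ at an impulse time meets neither tube of that shell at a later impulse time. A solution that meets $R_NZ_N'$ at an impulse time is subsequently only contracted until it meets $R_NZ_N$ or leaves the shell. By (9), it never meets $R_NZ_N'$ at an impulse time again.

So at most two nontrivial jumps occur in each shell. In shell $N$, each multiplies the norm by at most $3e^N$. If $\|x(s)\|\le6e^NR_N$, it follows that
$$\|x(t)\|\le(3e^N)^{2N}e^{-(t-s)}\|x(s)\| .$$
This proves statement 1.

*Step 3: The obstruction.* Suppose that a gauge $v$ has no sublevel set with a hole. Fix $N$ and put
$$\mu_k:=\inf\{v(k,x):\hat x\in R_Ne^2\Gamma\}\ \ge\ \alpha_1(R_N).$$
Take $x$ with $\hat x\in R_Ne^2\Gamma$ and $v(k,x)<2\mu_k$. Under the constant inputs $u\in[-\pi,\pi]$, the states at time $k+1$ trace a circle $R_Ne\Gamma\times\{w\}$ with $w\in\mathbb R^{n-3}$. By (3), this circle lies in
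$$\Omega:=\{v(k+1,\cdot)<2C\mu_k+\gamma(\pi)\}.$$

If $\Omega$ missed $R_Ne\Gamma_N\times\mathbb R^{n-3}$, the linking number would map $H_1(\Omega)$ onto $\mathbb Z$. So $\Omega$ contains a point $x'$ with $\hat x'\in R_Ne\Gamma_N$.

Start a solution at $x'$ at time $k+1$. Just before time $k+2$, its first three coordinates lie on $R_N\Gamma_N$. An input of modulus at most $\pi$ moves them to $R_Ne^Np_N$. With zero input afterwards, they equal $R_Ne^2p_N\in R_Ne^2\Gamma$ at time $k+N$. Thus
$$\mu_{k+N}\le Ce^{-\lambda(N-1)}\big(2C\mu_k+\gamma(\pi)\big)+\gamma(\pi).$$
For all large $N$, this gives $\mu_{k+N}\le\frac12\mu_k+2\gamma(\pi)$ for every $k$. Iterating, we obtain $\alpha_1(R_N)\le4\gamma(\pi)$, which contradicts $R_N\to\infty$. ∎

The discreteness of the impulse times is essential here. As $e\Gamma$ shrinks under the flow, it passes through $\Gamma_N$, but only at times when the input cannot act.

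In the plane, injectivity excludes such examples. The coordinates below are not claimed to be regular in $t$.

**Proposition 1.** *Let $X=\mathbb R^2$, let $S$ be arbitrary, and let all maps $x\mapsto x(t;s,x,u)$ be continuous and injective. If (1) has an ISS-Lyapunov function, then it is exponentially ISS in some moving coordinates.*

**Proof.** Let $v$ be the gauge of Lemma 1. For $r>0$, let $D(t,r)$ be the component of $0$ in $\{v(t,\cdot)\le r\}$. Let $K(t,r)$ be the union of $D(t,r)$ and the bounded components of its complement. The function $w(t,x):=\inf\{r:x\in K(t,r)\}$ satisfies (2).

Fix $s\le t$ and $u$, and write $\phi=x(t;s,\cdot,u)$. Put $\tilde\gamma=\alpha_2\circ\alpha_1^{-1}\circ\gamma$ and $r'=\max\{e^{-(t-s)}r,\tilde\gamma(\|u\|_\infty)\}$. The set $D(t,r')$ contains the closed ball of radius $\alpha_1^{-1}(\gamma(\|u\|_\infty))$, and hence $\phi(0)$. By connectedness, $\phi(D(s,r))\subset D(t,r')$.

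Let $O$ be a bounded component of the complement of $D(s,r)$. By invariance of domain, $\phi(O)$ is a bounded open set whose boundary lies in $D(t,r')$. Hence $\phi(O)\subset K(t,r')$. So $w$ satisfies (3) with $C=\lambda=1$ and gain $\tilde\gamma$.

A plane continuum is surrounded by Jordan curves lying arbitrarily close to it (Zoretti's theorem; see Whyburn, 1942, Ch. VI). For each $j\in\mathbb Z$, we can therefore choose a Jordan curve in $D(t,2^{j+1})$ that surrounds $K(t,2^j)$. These curves are disjoint and nested. They shrink to $0$ as $j\to-\infty$, and their interiors exhaust the plane.

The closed region between two nested Jordan curves is an annulus, by the Schoenflies theorem. Hence there is a homeomorphism $T(t,\cdot)$ that fixes $0$ and maps the $j$-th curve onto the circle of radius $2^j$. It satisfies $\frac12\|T\|\le w\le4\|T\|$. So $\|T\|$ is a gauge with $C=8$. ∎

## 5. Conclusion

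For reversible UGAS impulsive systems without inputs, a time-varying Lyapunov function can always be obtained from the norm by moving the coordinates, however unstable flow and jumps are separately. Non-injective jumps, flows that are not backward complete, and inputs in dimension at least three can each make this impossible. Every Lyapunov function must then have sublevel sets with holes, so no construction that preserves the topology of a ball can be complete.

The obstructions are global, and all our examples are locally exponentially stable. We have not determined whether the coordinates in Proposition 1 can be chosen piecewise continuous and without overshoot.

## Appendix A. Technical Results

The first lemma is a standard rescaling, as in the proof of Bachmann and Ahmed (2022, Thm. 1).

**Lemma 1.** *Let $V$ be an ISS-Lyapunov function. There are $\kappa,\gamma\in\mathcal K_\infty$ such that $v=\kappa\circ V$ is a gauge and satisfies*
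$$v(t,x(t))\le\max\{e^{-(t-s)}v(s,x(s)),\ \gamma(\|u\|_\infty)\}.$$

**Proof.** Let
$$\kappa(q)=\exp\int_1^q\frac{dr}{\min\{\varphi(r),r\}},\qquad\kappa(0)=0.$$
Then $\kappa\in\mathcal K_\infty$. By Definition 2, the inequality $V\le\max\{\chi,\alpha_3\}(\|u\|_\infty)$ persists along a solution once it holds. Until then, $e^t\kappa(V)$ is nonincreasing. Take $\gamma=\kappa\circ\max\{\chi,\alpha_3\}$. ∎

The next lemma adapts the argument of Brown (1961) on monotone unions of cells. We carry it out in a Banach space and keep track of where each cell is sent.

**Lemma 2.** *Let $G_0=\mathrm{id},G_1,G_2,\dots$ be homeomorphisms of $X$ fixing $0$, and put $D_k=G_k(\mathcal B(1))$. Suppose that $G_k(\mathcal B(2))\subset D_{k+1}$ and $\bigcup_kD_k=X$. Let $1=r_0<r_1<\dots\to\infty$. Then there is a homeomorphism $E$ of $X$, equal to the identity on $\mathcal B(1)$, with*
$$D_k\subset E(\mathcal B(r_k))\subset D_{k+1},\qquad k\in\mathbb N_0 .$$

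**Proof.** Call $x\mapsto\rho(\|x\|)x/\|x\|$ with $\rho\in\mathcal K_\infty$ a *radial map*. We construct homeomorphisms $E_k$ of $X$ fixing $0$ such that $E_{k+1}=E_k$ on $\mathcal B(r_k)$ and
$$D_k\subset E_k(\mathcal B(r_k)),\qquad E_k(\mathcal B(r_{k+1}))\subset D_{k+1}.\tag{10}$$
Let $E_0$ be a radial map that is the identity on $\mathcal B(1)$ and sends $\mathcal B(r_1)$ onto $\mathcal B(2)$.

Given $E_k$, write $G=G_{k+1}$. Choose first $\delta\in(0,1)$ and then $\delta'\in(0,r_k)$ such that
$$G(\mathcal B(\delta))\subset E_k(\mathcal B(r_k)),\qquad E_k(\mathcal B(\delta'))\subset G(\mathcal B(\delta/2)).$$
Choose radial maps as follows.

- $F_1$ sends $\mathcal B(r_k)$ onto $\mathcal B(\delta')$ and is the identity outside $\mathcal B(r_{k+1})$.
- $F_2$ equals $F_1$ on $\mathcal B(r_k)$. It sends $\mathcal B(r_{k+1})$ onto $\mathcal B(r_k)$ and $\mathcal B(r_{k+2})$ onto $\mathcal B(r_{k+1})$.
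- $F_3$ is the identity on $\mathcal B(\delta/2)$. It sends $\mathcal B(\delta)$ onto $\mathcal B(1)$ and $\mathcal B(1)$ onto $\mathcal B(2)$.

The homeomorphism $L=E_kF_1^{-1}E_k^{-1}$ is the identity outside $D_{k+1}$. It therefore maps both $D_{k+1}$ and $G(\mathcal B(2))$ onto themselves. Set
$$E_{k+1}:=L\,(GF_3G^{-1})\,E_kF_2 .$$
On $\mathcal B(r_k)$, the map $E_kF_2$ takes values in $G(\mathcal B(\delta/2))$, where $GF_3G^{-1}$ is the identity. So $E_{k+1}=LE_kF_1=E_k$ there. Moreover,
$$
\begin{aligned}
E_{k+1}(\mathcal B(r_{k+1}))&\supset LGF_3(\mathcal B(\delta))=D_{k+1},\\
E_{k+1}(\mathcal B(r_{k+2}))&\subset LGF_3(\mathcal B(1))=G(\mathcal B(2))\subset D_{k+2}.
\end{aligned}
$$
This completes the induction.

Define $E=E_k$ on $\mathcal B(r_k)$. This map is continuous, open and injective. By (10), it is onto and satisfies the claimed inclusions. ∎

**Lemma 3.** *Let system (1) on $\mathbb R^n$ have no input and impulse times $t_i=i$. Let its data be smooth, vanish at $x=0$, and have period $M\in\mathbb N$. Put $P=\Phi(M,0)$. Suppose that there are a linear surjection $\Lambda:\mathbb R^n\to\mathbb R^2$ and a continuous $z:\mathbb R^n\to\mathbb R$ with $z(0)=0$ such that, for all $x$,*

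*(a) $|z(x)-a(\Lambda x)|\le\frac14$;*

*(b) $\|\Lambda P(x)-c(z(x))\|\le\varepsilon(z(x))$;*

*(c) $\|P(x)\|\le1$ if $z(x)\in\mathbb N$;*

*(d) $\|P(x)\|\le\frac12\|x\|$ if $a(\Lambda x)=0$.*

*Then the system is UGAS. For every gauge $v$ and every $m$, some $v(t,\cdot)$ has a sublevel set with $m$ holes. If $n=2$ and $\Lambda=\mathrm{id}$, this $v(t,\cdot)$ also has at least $m$ local maxima.*

**Proof.** By (b), $\Lambda P(x)\notin Q$. So the first formula in (6) always applies to $\Lambda P(x)$.

*Step 1: Stability.* Since $c_1(s)\le2\max\{s,0\}$, we have
$$a(\Lambda P(x))\le\max\{z(x)-\tfrac78,\,0\}.$$
By (a), $z$ decreases along an orbit of $P$ by at least $\frac58$ per step until $z\le\frac78$. From the next step on, $a\circ\Lambda=0$, and (d) applies. The number of steps needed is bounded on bounded sets, and $a\circ\Lambda$ vanishes near $0$. So the origin is stable for $P$ and attracts bounded sets uniformly. Periodicity and continuous dependence give UGAS.

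*Step 2: Paths lose height slowly.* All paths below start at $0$. We say that a path *reaches* $s$ if $z\ge s$ somewhere on it.

A path that reaches $s\ge4$ contains a point $x$ with $z(x)=l+\frac12\in(s-1,s]$ for some $l\in\mathbb N$. By (a), (b) and (6), $z(P(x))\ge z(x)-\frac{11}8$. Hence the image of the path under $P$ reaches $s-3$.

*Step 3: Loops.* It suffices to consider large $m$. Let $\mu_k$ be the infimum, over all paths that reach $2m$, of the maximum of $v(kM,\cdot)$ on the path. Then $\mu_k$ is finite and
$$\mu_k\ge\alpha_1(d_m),\qquad d_m:=\operatorname{dist}(0,\{z\ge2m\}).\tag{11}$$
Since $d_m\to\infty$, we may assume that $\alpha_1(d_m)>\alpha_2(1)$ and $2C^2e^{-\lambda mM}\le\frac12$.

Let $\Omega_k$ be the component of $0$ in the open set $\{v((k+1)M,\cdot)<2C\mu_k\}$. It contains the closed unit ball. Take a path that reaches $2m$ and on which $v(kM,\cdot)<2\mu_k$. By (3), its image under $P$ lies in $\Omega_k$.

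For $l=m,\dots,2m-1$, consider the piece of the path between the first points at which $z=l$ and $z=l+1$. By (c), the image of this piece begins and ends in the closed unit ball. Joining both ends to $0$ by segments gives a loop $\omega_l$ in $\Omega_k$.

By (b), a straight-line homotopy in $\mathbb R^2\setminus Q$ deforms $\Lambda\omega_l$ into the image under $c$ of a real path from $l$ to $l+1$. Hence $\Lambda\omega_l$ is homotopic to $c|_{[l,l+1]}$ in $\mathbb R^2\setminus Q$. The latter loop crosses the positive $x_1$-axis exactly once, transversally, at $(2l+1,0)$. Its winding number around $q_j$ is therefore $\pm1$ for $j\le l$ and $0$ for $j>l$.

*Step 4: The loops cannot always be filled.* Suppose that $\Lambda\Omega_k$ contains one of $q_m,\dots,q_{2m-1}$. By (a) and (6), a path in $\Omega_k$ then reaches $5m$. By Step 2, its image under $P^m$ reaches $2m$. So (3) yields
$$\mu_{k+1+m}\le2C^2e^{-\lambda mM}\mu_k\le\tfrac12\mu_k .$$
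By (11), this cannot hold for every $k$.

Thus, for some $k$, the set $\Lambda\Omega_k$ omits all $m$ points. The winding numbers around them define a homomorphism $H_1(\Omega_k)\to\mathbb Z^m$. Its values on the loops $\omega_l$ form a triangular matrix with diagonal entries $\pm1$, so it is onto. Hence the sublevel set has $m$ holes.

Finally, let $n=2$ and $\Lambda=\mathrm{id}$. The winding numbers show that $q_m,\dots,q_{2m-1}$ lie in distinct bounded components of the complement of $\bigcup_l\omega_l$. On the boundary of each such component, $v((k+1)M,\cdot)<2C\mu_k$. This inequality fails somewhere inside, since otherwise the component would lie in $\Omega_k$. So each of the $m$ components contains a local maximum. ∎

## References

Ahmed, S., Bachmann, P., and Trenn, S. (2024). Lyapunov characterization for ISS of impulsive switched systems. arXiv:2410.22521.

Bachmann, P. and Ahmed, S. (2022). Construction of time-varying ISS-Lyapunov functions for impulsive systems. arXiv:2203.08651.

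Bachmann, P. and Mironchenko, A. (2026). Converse Lyapunov theorem for input-to-state stability of infinite-dimensional systems. arXiv:2611.12601.

Briat, C., Ferrante, F., and Prieur, C. (2026). Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: Non-coercive and coercive stability conditions. arXiv:2607.17260.

Brown, M. (1961). The monotone union of open $n$-cells is an open $n$-cell. *Proceedings of the American Mathematical Society*, 12, 812–814.

Dashkovskiy, S. and Mironchenko, A. (2013). Input-to-state stability of nonlinear impulsive systems. *SIAM Journal on Control and Optimization*, 51(3), 1962–1987.

Fenner, J.L. and Pinto, M. (1999). On a Hartman linearization theorem for a class of ODE with impulse effect. *Nonlinear Analysis*, 38, 307–325.

Grüne, L., Sontag, E.D., and Wirth, F.R. (1999). Asymptotic stability equals exponential stability, and ISS equals finite energy gain—if you twist your eyes. *Systems & Control Letters*, 38, 127–134.

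Hespanha, J.P., Liberzon, D., and Teel, A.R. (2008). Lyapunov conditions for input-to-state stability of impulsive systems. *Automatica*, 44(11), 2735–2744.

Jongeneel, W. (2024). Asymptotic stability equals exponential stability—while you twist your eyes. arXiv:2411.03277.

Kvalheim, M.D. and Sontag, E.D. (2025). Global linearization of asymptotically stable systems without hyperbolicity. *Systems & Control Letters*.

Palmer, K.J. (1973). A generalization of Hartman's linearization theorem. *Journal of Mathematical Analysis and Applications*, 41, 753–758.

Sontag, E.D. (1989). Smooth stabilization implies coprime factorization. *IEEE Transactions on Automatic Control*, 34(4), 435–443.

Sontag, E.D. (1998). Comments on integral variants of ISS. *Systems & Control Letters*, 34, 93–100.

Whyburn, G.T. (1942). *Analytic Topology*. American Mathematical Society.

Wilson, F.W. (1967). The structure of the level surfaces of a Lyapunov function. *Journal of Differential Equations*, 3, 323–329.
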